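# Optimal block lengths for rolling-window sampling in stationary state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rolling-window sampler stores a path of latent states and rewrites part of it whenever the window moves. We determine, up to absolute constants, how many states per step must be rewritten in the worst case to keep the path within expected total variation $\delta\le 1/2$ of the joint posterior. The model is stationary and generates the data, and no mixing is assumed. The information that the observations carry about a state is at most $J$, where $J$ lies between a large absolute constant and the window length $L$. The optimal number is $(J/\delta)\sqrt{\log(1+\delta^2L/J)}$. If the positions to be rewritten are chosen in advance, it is $(J/\delta^2)\log(1+\delta^2L/J)$. Both rates are attained by idealised double-block samplers with varying block lengths. A fixed block length combined with full refreshes can require order $\sqrt{JL}$. The lower bounds hold in linear Gaussian models and allow unlimited computation.

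## 1 Introduction

Rolling-window estimation of a state space model produces a long sequence of posterior distributions, each based on the latest $L+1$ observations. Neighbouring windows share almost all their data, so it is wasteful to draw the whole latent path afresh at every step.

Awaya and Omori (2017) avoid this with the double-block sampler, which builds on Doucet, Briers and Sénécal (2006) and Polson, Stroud and Müller (2008). About $K$ states are redrawn at each end of the window, the particle is reweighted, and the whole path is refreshed when the weights degenerate. They show that the variance of the idealised incremental weight decreases in $K$, and they select $K$ by experiment. This leaves open how many states have to be redrawn, either by their method or by any other.

The existing answers that we know rely on mixing or concern a single time point. Olsson, Cappé, Douc and Moulines (2008) and Alenlöv and Olsson (2019) choose smoothing lags under strong mixing. Marthi, Pasula, Russell and Peres (2002) revisit older states with polynomially decreasing frequency, and their guarantee is for the current state, with constants that depend on mixing. Feng, Vishnoi and Yin (2019) update an exact joint sample of a graphical model efficiently under weak-interaction conditions.

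Without mixing, the closest result is that of Sharan, Kakade, Liang and Valiant (2018). They show that order $\delta^{-2}\log n$ recent observations are sufficient, and in the worst case necessary, to predict the next output of an $n$-state hidden Markov model with average error $\delta$. A rolling-window sampler has a harder task, because errors committed anywhere in the window accumulate in the joint law of the path.

We find the worst-case number of states written per step when the data come from a stationary model. The model enters only through a bound $J$ on an information quantity defined in Section 2. For example, $J=2\log n$ is valid for every $n$-state model with known parameters. For $J$ between a large absolute constant and $L$, and error $\delta\le1/2$, the orders are as follows.

| Class of samplers | Worst-case states written per step |
|---|---|
| Fixed block length with full refreshes | at least $\sqrt{JL}$ |
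| Positions chosen in advance | exactly $(J/\delta^2)\log(1+\delta^2L/J)$ |
| All samplers | exactly $(J/\delta)\sqrt{\log(1+\delta^2L/J)}$ |

For fixed $J$ and $\delta>0$, the dependence on the window can therefore be reduced from $\sqrt L$ to $\sqrt{\log L}$, and no further. The upper bounds use exact conditional distributions, as does the idealised sampler of Awaya and Omori. The lower bounds concern any online method that stores an explicit path.

Three known ideas are used. The first is to replace mixing by the chain rule for information, as in Birch (1962) and Sharan et al. (2018). The second is to turn deletions into insertions by rebuilding on a dyadic schedule (Chan 2012; Peng and Rubinstein 2023). The third is the maximal agreement coupling (Völlering 2016; Ernst, Kendall, Roberts and Rosenthal 2019).

Section 2 formulates the problem, and Section 3 constructs the two samplers. Section 4 gives examples, including the models used for the lower bounds. The results are stated in Section 5, and Section 6 concludes. All proofs are in the Supplementary Material.

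## 2 Rolling-window samplers in general state space models

### 2.1 Model, accuracy and cost

The parameter $\theta$ is drawn from its prior. Given $\theta$, the states $(x_t)_{t\in\mathbb Z}$ form a stationary Markov chain. Given $\theta$ and the states, the observations $y_t$ are independent with densities $g_\theta(y_t\mid x_t)$. All spaces are standard Borel. A model with leverage is included by taking $(x_t,x_{t+1})$ as the state.

Put $z_t=(\theta,x_t)$. For an interval of integers $D$, write $z_D$ and $y_D$ for the corresponding blocks. Let $L\ge2$. The target $\pi_t$ is the law of $z_{t-L:t}$ given $y_{t-L:t}$. Expectations include the randomness of the data under this model.

A *sampler* produces, for each $t\ge0$, a path $\xi^t=(\xi^t_j)_{j=t-L}^t$ and a set $S_t\subset[t-L,t]$ of written positions. Both are measurable functions of $y_{\le t}$ and of a random seed $\omega$ independent of $(z,y)$. For $t\ge1$ we require $t\in S_t$, and $\xi_j^t=\xi_j^{t-1}$ at the positions of the window outside $S_t$. A change of $\theta$ thus writes the whole window. The *cost* is

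$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E|S_t|.$$

Let $\mu_t$ be the law of $\xi^t$ given the data. The sampler is *$\delta$-accurate* if $E\,d_{TV}(\mu_t,\pi_t)\le\delta$ for every $t$.

This definition covers weighted particles. Call a weight $W\ge0$ *proper* if $E[W\varphi(\xi^t)\mid y]=\pi_t(\varphi)$ for all bounded $\varphi$. In that case

$$E\,d_{TV}(\mu_t,\pi_t)\le\tfrac12E|W-1|\le\tfrac12\sqrt{EW^2-1}.$$

The condition $EW^2\le2$ is the population version of keeping the effective sample size above half the number of particles. It implies $1/2$-accuracy.

A sampler is *scheduled* if the sets $S_t$ are not random. It is a *fixed-block* sampler if, for some constant $K$, every $S_t$ is either

$$[t-L,\,t-L+K-1]\cup[t-K,\,t]$$

or the whole window. Any rule may decide between the two. A particle of the idealised or the practical double-block sampler, with resampling followed by an MCMC refresh, is of this form.

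### 2.2 Information in the incremental weights

Let $I$ denote mutual information and put $H=\lceil L/2\rceil$. Define

$$a_\ell=I(z_{-\ell};y_0\mid y_{-H:-1})+I(z_\ell;y_0\mid y_{1:H}),\qquad \mathcal I=\sum_{\ell=1}^Ha_\ell .$$

The first term of $a_\ell$ is the mean logarithm, at the true state, of the normalised incremental weight of the idealised forward block with $K=\ell-1$, in a window of half the length. The second term is its mirror image. Lemma A.1 shows that

$$\mathcal I\le I(z_0;y_{1:H})+I(z_0;y_{-H:-1}).\tag{1}$$

We assume $\mathcal I<\infty$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 3 Double-block samplers with varying block lengths

Fix an integer $B\ge2$ and put $\ell_k=B(2^k-1)$. Let $m\ge0$ be the largest integer with $\ell_m\le L/4$. At time $t$, for $0\le k\le m$, define

$$t_k=2^k\lfloor t/2^k\rfloor,\qquad D_k=[\,t_k+2^k-1-L,\ t_k\,].$$

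The interval $D_k$ is the intersection of the windows at times $t_k,\dots,t_k+2^k-1$. Its *core* $C_k$ is obtained by removing $\ell_k$ positions from each end. Set $C_{m+1}=\emptyset$.

Both families decrease in $k$, and $C_0=D_0$ is the current window. We have $|D_k\setminus D_{k+1}|=2^k$ for $k<m$. The intervals $D_k$ and $C_k$ change only when $2^k$ divides $t$.

Let $P_k$ be the law of the chain $z$ given $y_{D_k}$. For $k<m$, Bayes' theorem gives the density of $P_k$ with respect to $P_{k+1}$ on $z_{C_{k+1}}$ as

$$w_k=\frac{p(y_{D_k\setminus D_{k+1}}\mid z_{C_{k+1}},y_{D_{k+1}})}{p(y_{D_k\setminus D_{k+1}}\mid y_{D_{k+1}})}.\tag{2}$$

### 3.1 Dyadic double-block sampler

The first sampler builds the path from the centre outwards, using more of the window at each stage. Blocks of length of order $B2^k$ are redrawn once in $2^k$ steps.

> **Algorithm 1: Dyadic double-block sampler**
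>
> At time $t$, let $v$ be the largest $k\le m$ such that $2^k$ divides $t$.
>
> **Step 1.** Keep the states on $C_{v+1}$ and the factors $w_k$ with $k>v$.
>
> **Step 2.** For $k=v,\dots,0$, draw the states on $C_k\setminus C_{k+1}$ from $P_k$, conditionally on the states on $C_{k+1}$. If $k<m$, evaluate (2) at the stored states. If a factor is zero, the remaining draws may be arbitrary.
>
> **Step 3.** Set $W=\prod_{k<m}w_k$.

*Remark 1.* An observation is left out of $D_k$ from the start if it will leave the window before level $k$ is next rebuilt. No reciprocal likelihood is therefore needed for discarding. Old factors of the weight are replaced, so $W$ always has $m$ factors. The denominators in (2) are common to all particles and need not be computed.

### 3.2 Coupled double-block sampler

A block redrawn by Algorithm 1 often has almost the same law as before. The second sampler keeps such a block whenever a coupling permits it.

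One modification is needed first. The quantity $\mathcal I$ controls how conditional laws change at states that are plausible under the posterior. We therefore truncate the law of the particle so that it cannot put too much mass elsewhere. Define

$$f_m=1,\qquad f_k=\min\{2,\ f_{k+1}/w_k\},\qquad \nu_k=f_kP_k,$$

with $f_k=0$ where $w_k=0$. The function $f_k$ depends on the path only through $z_{C_{k+1}}$. For $k<m$, the marginal of $\nu_k$ on $z_{C_{k+1}}$ is $\min\{2w_k,f_{k+1}\}P_{k+1}$. Hence the marginal $\rho_k$ of $\nu_{k+1}-\nu_k$ on $z_{C_{k+1}}$ is a nonnegative measure.

Extend $\rho_k$ to the window by placing one fixed, arbitrary state at every position outside $C_{k+1}$. By telescoping,

$$\mu_t=\nu_0+\sum_{k<m}\rho_k\tag{3}$$

is a probability measure on the paths in the window.

> **Algorithm 2: Coupled double-block sampler**
>
> Draw $\xi^0$ from $\mu_0$. At time $t\ge1$, put $G_\ell=[t-1-L+\ell,\ t-\ell]$.
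>
> **Step 1.** Form the coupling of $\mu_{t-1}$ and $\mu_t$ that maximises agreement on all of $G_1\supset\dots\supset G_H$ simultaneously (Lemma A.2). Draw $\xi^t$ from its conditional law given $\xi^{t-1}$.
>
> **Step 2.** Keep the largest of these intervals on which the two paths agree, if there is one, and write the other positions.

*Remark 2.* This is again a double-block update, now with a random block length. Its role is to show that the general lower bound is sharp. We do not claim that the coupling can be computed in time proportional to the number of states written.

## 4 Illustrative examples

### 4.1 Linear Gaussian state space model

The lower bounds use independent autoregressions observed in noise. Their time scales are geometrically spaced, as in the multifractal volatility model of Calvet and Fisher (2004).

Put $A=10^9$; we have made no attempt to optimise constants. In this example $m\ge1$, $\tau\ge1$ and $B\ge2$ are free integers, and $0<\delta\le1/2$. Set

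$$\tau_k=4^{k-1}\tau,\qquad T_k=B\tau_k,\qquad d=\Big\lceil\frac{4AB\delta^2}{m}\Big\rceil,\qquad \kappa=\frac{B\delta^2}{md}\le\frac1{4A}.$$

The model consists of $Am$ independent groups, with $A$ groups at each level $k=1,\dots,m$. A group at level $k$ is the stationary $d$-dimensional process

$$\begin{aligned}x_{t+1}&=\phi_kx_t+\sqrt{1-\phi_k^2}\,\eta_t, &\quad \phi_k&=e^{-1/T_k},\\ y_t&=\sigma_kx_t+\epsilon_t, &\sigma_k^2&=\kappa/T_k,\end{aligned}\tag{4}$$

where all the errors are independent $\mathcal N(0,I_d)$. The parameters are known.

At level $k$, the latest $\tau_k$ observations shift the posterior at lag $T_k$ by an amount of order $\delta/\sqrt m$. When $m$ is large, a sampler could ignore any one of these shifts. Their combined size, however, is a large multiple of $\delta$, and they occur at separate lags.

### 4.2 Finite state model

If $z_t$ takes $n$ values, then (1) gives $\mathcal I\le2\log n$, even for a periodic or reducible chain. Step 2 of Algorithm 1 can be carried out by forward filtering and backward sampling on $D_k\setminus C_{k+1}$. The size of this set is at most a constant multiple of the number of states drawn. By Theorem 5.4(a), a $\delta$-accurate path is maintained with $O(n^2\delta^{-2}\log n\log L)$ arithmetic operations per step on average.

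An assumption on the data cannot be avoided. Let the state be constant in time and uniform on $\{0,1,2\}$, and let each wrong value be observed with probability $\varepsilon<1/12$. Consider the record $y_t=t\bmod3$, with $L$ divisible by 3. The posterior gives probability $1-2\varepsilon$ to the constant path with value $y_t$.

Suppose a sampler stays within distance $1/2$ of the posterior on this record. Over three consecutive windows, each common position then takes at least $3/2-6\varepsilon>1$ distinct values on average. The cost on this record is therefore of order $L$.

## 5 Theoretical justification

### 5.1 Upper bounds

We first bound the weights of the dyadic sampler uniformly in time.

**Proposition 5.1.** *The weight of Algorithm 1 is proper, and at every time*

$$E[W\log W]\le\mathcal I/B,\qquad E\,d_{TV}(\mu_t,\pi_t)\le\sqrt{\mathcal I/(2B)}.$$

*Its cost is $\lesssim B\log(1+L/B)$. If $(z,y)$ is jointly Gaussian and $B\ge16\,\mathcal I$, then also $EW^2<2$.*

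*Proof.* See Supplementary Material A.1.

In the Gaussian case, the effective sample size condition of Section 2.1 is thus met at all times without any resampling. The coupled sampler has comparable accuracy, and its cost is bounded directly by the sequence $a_\ell$.

**Proposition 5.2.** *Algorithm 2 satisfies $E\,d_{TV}(\mu_t,\pi_t)\le\sqrt{\mathcal I/(2B)}+4\mathcal I/B$ at every time. Its cost is*

$$\lesssim\ 1+\sum_{\ell=1}^H\sqrt{\frac{a_\ell}{1+\ell/B}}\ \le\ 1+\sqrt{\mathcal I\,B\log(1+L/B)}.$$

*Proof.* See Supplementary Material A.2.

### 5.2 Lower bounds

The next result places no restriction on memory, computation or the form of the update. The *lag* of position $j$ at time $t$ is $t-j$.

**Proposition 5.3.** *In model (4), suppose that $2T_m\le L$. Then $\mathcal I\le AB\delta^2/2$. For every $\delta$-accurate sampler, the long-run average expected number of positions written per step at lags in $(T_1/2,\,2T_m)$ is at least*

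$$\frac{B\delta\sqrt m}{4\sqrt A}.$$

*If the sampler is scheduled, this number is at least $Bm/2$.*

*Proof.* See Supplementary Material A.3.

### 5.3 Optimal cost

Combining the three propositions gives the main result.

**Theorem 5.4.** *In the setting of Section 2, let $A\le J\le L$ and $0\le\delta\le1/2$. Put*

$$\Lambda=\frac J{\delta^2}\log\Big(1+\frac{\delta^2L}J\Big),$$

*with $\Lambda=L$ when $\delta=0$.*

*(a) Every model with $\mathcal I\le J$ has a $\delta$-accurate scheduled sampler of cost $\lesssim\Lambda$, and a $\delta$-accurate sampler of cost $\lesssim\sqrt{J\Lambda}$. This part holds for all $J\ge1$.*

*(b) There is a linear Gaussian model with $\mathcal I\le J$ in which every $\delta$-accurate scheduled sampler has cost $\gtrsim\Lambda$, and every $\delta$-accurate sampler has cost $\gtrsim\sqrt{J\Lambda}$.*

*(c) There is a linear Gaussian model with $\mathcal I\le J$ in which every $\delta$-accurate fixed-block sampler has cost $\gtrsim\sqrt{JL}$.*

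*The models in (b) and (c) may depend on $(J,L,\delta)$. They have known parameters and state dimension $\lesssim J+\log L$.*

*Proof.* See Supplementary Material A.4.

The case $\delta=0$ shows that maintaining an exact unweighted sample has worst-case cost of order $\sqrt{JL}$. Proper weights or a positive tolerance are therefore essential to the logarithmic rates.

## 6 Conclusion

For data from a stationary model, updating two blocks at the ends of the window is worst-case optimal up to constants, provided that the block length is allowed to vary. At fixed information and accuracy, a dyadic schedule writes order $\log L$ states per step and a coupled schedule writes order $\sqrt{\log L}$. Neither rate can be improved within its class.

The cost counts writes to a stored path, so the lower bounds do not cover implicit representations or cost-free switching between stored paths. The upper bounds are for exact block draws, and we have not analysed their replacement by conditional SMC updates.

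## References

Alenlöv, J. and J. Olsson (2019). Particle-based adaptive-lag online marginal smoothing in general state-space models. arXiv:1812.10939.

Awaya, N. and Y. Omori (2017). Particle rolling MCMC with double-block sampling. arXiv:1709.09280.

Birch, J. J. (1962). Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics* 33, 930–938.

Calvet, L. E. and A. J. Fisher (2004). How to forecast long-run volatility: regime switching and the estimation of multifractal processes. *Journal of Financial Econometrics* 2, 49–83.

Chan, T. M. (2012). Three problems about dynamic convex hulls. *International Journal of Computational Geometry and Applications* 22, 341–364.

Doucet, A., M. Briers and S. Sénécal (2006). Efficient block sampling strategies for sequential Monte Carlo methods. *Journal of Computational and Graphical Statistics* 15, 693–711.

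Ernst, P. A., W. S. Kendall, G. O. Roberts and J. S. Rosenthal (2019). MEXIT: maximal un-coupling times for stochastic processes. *Stochastic Processes and their Applications* 129, 355–380.

Feng, W., N. K. Vishnoi and Y. Yin (2019). Dynamic sampling from graphical models. *ACM Symposium on Theory of Computing*.

Marthi, B., H. Pasula, S. Russell and Y. Peres (2002). Decayed MCMC filtering. *Uncertainty in Artificial Intelligence*. arXiv:1301.0584.

Olsson, J., O. Cappé, R. Douc and E. Moulines (2008). Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli* 14, 155–179.

Peng, B. and A. Rubinstein (2023). Fully-dynamic-to-incremental reductions with known deletion order (e.g. sliding window). *Symposium on Simplicity in Algorithms*. arXiv:2211.05178.

Polson, N. G., J. R. Stroud and P. Müller (2008). Practical filtering with sequential parameter learning. *Journal of the Royal Statistical Society B* 70, 413–428.

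Sharan, V., S. Kakade, P. Liang and G. Valiant (2018). Prediction with a short memory. *ACM Symposium on Theory of Computing*. arXiv:1612.02526.

Völlering, F. (2016). On maximal agreement couplings. arXiv preprint.

---

# Supplementary Material

## A Proofs

For a signed measure on paths, $\|\cdot\|_G$ denotes the total variation norm of its marginal on $z_G$. It is normalised so that two probability measures are at distance at most 2.

### A.1 Proof of Proposition 5.1

We begin with the information bound used for both samplers.

**Lemma A.1.** *The sequence $a_\ell$ is nonincreasing, and (1) holds. Moreover, let $G\subset D\subset D^*$ be finite intervals with $|D|\ge H$. Suppose that $G$ is at distance at least $\ell$ from the complement of $D$, where $1\le\ell\le H$. Then*

$$I(z_G;y_{D^*}\mid y_D)\le|D^*\setminus D|\,a_\ell,$$

$$E\big\|p(\cdot\mid y_{D^*})-p(\cdot\mid y_D)\big\|_G\le\sqrt{2|D^*\setminus D|\,a_\ell}.$$

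*Proof.* Let $1\le\ell\le h\le h'$. By the Markov property, $(z_{\le-\ell},y_{<-h})$ is conditionally independent of $y_0$ given $(z_{-\ell},y_{-h:-1})$. For any $U\subset(-\infty,-\ell]$, the chain rule therefore gives

$$I(z_U;y_0\mid y_{-h':-1})\le I(z_{\le-\ell},y_{<-h};y_0\mid y_{-h:-1})=I(z_{-\ell};y_0\mid y_{-h:-1}).\tag{5}$$

The mirror image of (5) also holds, because the reversed chain is Markov.

Taking $h=h'=H$ proves monotonicity. Taking $h=\ell$ and $h'=H$, and using stationarity, gives

$$\sum_{\ell=1}^HI(z_{-\ell};y_0\mid y_{-H:-1})\le\sum_{\ell=1}^HI(z_0;y_\ell\mid y_{0:\ell-1})=I(z_0;y_{1:H}\mid y_0).$$

The last quantity is at most $I(z_0;y_{1:H})$, since $y_0$ and $y_{1:H}$ are independent given $z_0$. Adding the mirror image proves (1).

Finally, add the observations of $D^*\setminus D$ one at a time, keeping the conditioning set an interval. By (5) or its mirror image, with $h=H$, each adds at most $a_\ell$ to the information about $z_G$. The norm bound follows from Pinsker's and Jensen's inequalities. ∎

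*Proof of Proposition 5.1.* The definition of $m$ gives

$$2^m-1\le\frac L{4B}\le\frac L8,\qquad L+1\le8B2^m.\tag{6}$$

In particular $|D_k|\ge H$ and $|C_k|>3L/8$ for $k\le m$.

*Weights.* Levels above $v$ do not change at time $t$. By induction on $t$, the stored path has the following law given the data. Its restriction to $C_m$ has law $P_m$, and it is extended from $C_{k+1}$ to $C_k$ by the conditional law under $P_k$.

Since $w_kP_{k+1}=P_k$ on $z_{C_{k+1}}$, downward induction on $k$ shows that the path on $C_k$, weighted by $w_k\cdots w_{m-1}$, has law $P_k$. The case $k=0$ says that $W$ is proper.

Consequently $E[W\log W]$ is the mean of $\sum_k\log w_k$ evaluated at the true states. By Lemma A.1 and the identity $\ell_{k+1}-\ell_k=B2^k$,

$$E[W\log W]=\sum_{k<m}I(z_{C_{k+1}};y_{D_k}\mid y_{D_{k+1}})\le\sum_{k<m}2^ka_{\ell_{k+1}}\le\frac{\mathcal I}B.\tag{7}$$

As $W=d\pi_t/d\mu_t$, Pinsker's and Jensen's inequalities give the accuracy bound.

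*Cost.* A value $v<m$ occurs with frequency $2^{-v-1}$ and writes $(2B+1)(2^{v+1}-1)$ positions. The value $v=m$ occurs with frequency $2^{-m}$ and writes $L+1$ positions. By (6), the cost is at most

$$(2B+1)m+\min\{L+1,8B\}\lesssim B\log(1+L/B).$$

*Gaussian case.* Consider the joint law of the window data and the true path, and the joint law of the window data and the stored path. These are Gaussian with the same mean, and $W$ is the density of the first with respect to the second. Let $1+u_i$ be the eigenvalues of the first covariance matrix relative to the second, on their common support. By (7),

$$\sum_i\{u_i-\log(1+u_i)\}\le1/8.$$

This forces $|u_i|<0.6$. On that range $u-\log(1+u)\ge u^2/3.2$, so $\sum_iu_i^2\le0.4$. Hence

$$EW^2=\prod_i(1-u_i^2)^{-1/2}\le0.6^{-1/2}<2.\qquad∎$$

### A.2 Proof of Proposition 5.2

We need two lemmas. The first is the maximal agreement coupling, whose construction is included for completeness.

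**Lemma A.2.** *There is a coupling of $\mu_t$ and $\mu_{t-1}$ under which, for every $1\le\ell\le H$, the paths differ on $G_\ell$ with probability $\frac12\|\mu_t-\mu_{t-1}\|_{G_\ell}$.*

*Proof.* Start with the two measures as residuals, and proceed through $\ell=1,\dots,H$. At stage $\ell$, take the common part of the residual marginals on $G_\ell$. Extend it to each window by the conditional law of the corresponding residual. Couple the two extensions so that they agree on $G_\ell$, and subtract them from the residuals.

Everything subtracted up to stage $\ell$ agrees on $G_\ell$. After that stage the residual marginals on $G_\ell$ are mutually singular, and their difference is still that of $\mu_t$ and $\mu_{t-1}$. Each residual therefore has mass $\frac12\|\mu_t-\mu_{t-1}\|_{G_\ell}$. Couple the final residuals independently. The probability of disagreement on $G_\ell$ is then at most this mass, and no coupling can make it smaller. On standard Borel spaces all these operations can be chosen measurable in the data. ∎

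**Lemma A.3.** *Let $P,P'$ be probability measures, and let $f,f'$ be functions of $z_U$ with values in $[0,2]$. If $G\subset U$ or $G\supset U$, then*

$$\|fP-f'P'\|_G\le\|fP-f'P'\|_U+4\|P-P'\|_G.$$

*Proof.* The case $G\subset U$ is immediate. If $G\supset U$, the left side is at most $\|(f-f')P\|_G+2\|P-P'\|_G$. Moreover,

$$\|(f-f')P\|_G=\|(f-f')P\|_U\le\|fP-f'P'\|_U+2\|P-P'\|_U.\qquad∎$$

*Proof of Proposition 5.2.*

*Accuracy.* Evaluate the $w_k$ at the true states. The $\sigma$-fields $\mathcal F_k=\sigma(z_{C_k},y_{D_k})$ increase as $k$ decreases. By (2), $w_k$ is almost surely positive and $\mathcal F_k$-measurable, with

$$E[w_k^{-1}\mid\mathcal F_{k+1}]\le1,\qquad E[\log w_k\mid\mathcal F_{k+1}]\ge0.$$

Thus $R_k=(w_k\cdots w_{m-1})^{-1}$, read in the order $k=m,\dots,0$, is a supermartingale started at 1, and $-\log R_k$ is a submartingale.

Let $R_*$ be the first value exceeding 2, or $R_0$ if there is none. Optional stopping and (7) give

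$$E[R_*-1-\log R_*]\le\mathcal I/B.$$

The integrand is nonnegative, and it exceeds $1-\log2>1/4$ when $R_*>2$. Therefore $\Pr(R_*>2)\le4\mathcal I/B$. Outside this event no truncation occurs, and $f_0=R_0$.

Since $\mu_t\ge f_0\pi_t$ by (3),

$$E\,d_{TV}(\mu_t,\pi_t)\le E(1-f_0)_+\le E(1-R_0)_++4\mathcal I/B.$$

The term $E(1-R_0)_+$ is exactly the expected total variation error of Algorithm 1. It is at most $\sqrt{\mathcal I/(2B)}$.

*Comparison of consecutive laws.* Each of $G_\ell\setminus G_{\ell+1}$ and $G_H$ has at most two points. Lemma A.2 gives

$$E|S_t|\le1+\sum_{\ell=1}^HE\|\mu_t-\mu_{t-1}\|_{G_\ell}.\tag{8}$$

Use primes for the objects at time $t-1$, and put $n_k=\ell_k+2^k$. Directly from the definitions,

$$G_{2^k}\subset D_k,D_k'\subset G_0,\qquad G_{n_k}\subset C_k,C_k'\subset G_{\ell_k}.\tag{9}$$

Put $\Gamma_k=G_{\ell_{k+1}}$ for $k<m$, and $\Gamma_m=\emptyset$. Both $f_k$ and $f_k'$ are functions of $z_{\Gamma_k}$. Let $\Delta_k=\|\nu_k-\nu_k'\|_{\Gamma_k}$, so that $\Delta_m=0$.

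For $k<m$, define $e_k$ as follows. If $2^k$ divides $t$, it is the largest distance in $\|\cdot\|_{\Gamma_k}$ between two of $P_k,P_k',P_{k+1},P_{k+1}'$. Otherwise $e_k=0$. We claim that

$$\|\rho_k-\rho_k'\|_{G_1}\le2e_k,\qquad\Delta_k\le\Delta_{k+1}+14e_k.\tag{10}$$

If $2^k$ does not divide $t$, all levels from $k$ upwards are unchanged and both left sides vanish.

Suppose that $2^k$ divides $t$. On $z_{C_{k+1}}$, the density of $\rho_k$ with respect to $P_{k+1}$ is

$$(f_{k+1}-2w_k)_+\le2(1-w_k)_+.$$

Its mass is therefore at most $\|P_k-P_{k+1}\|_{C_{k+1}}\le e_k$. The same holds for $\rho_k'$, which proves the first claim.

Lemma A.3 with $U=C_{k+1}$ now gives $\|\nu_k-\nu_{k+1}\|_{\Gamma_k}\le5e_k$, and likewise with primes. With $U=\Gamma_{k+1}$ it gives $\|\nu_{k+1}-\nu_{k+1}'\|_{\Gamma_k}\le\Delta_{k+1}+4e_k$. The triangle inequality proves the second claim.

Given $1\le\ell\le H$, let $k=k(\ell)$ be the largest $k\le m$ with $n_k\le\ell$. By (9), $G_\ell\subset C_k\cap C_k'$. On $G_\ell$, the sum (3) telescopes to $\mu_t=\nu_k+\sum_{i\ge k}\rho_i$, and similarly for $\mu_{t-1}$. Lemma A.3 with $U=\Gamma_k$, together with (10), yields

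$$\|\mu_t-\mu_{t-1}\|_{G_\ell}\le4\|P_k-P_k'\|_{G_\ell}+16\sum_{i=k}^{m-1}e_i.\tag{11}$$

*Averaging over time.* Write $b_\ell=\sqrt{a_\ell/(1+\ell/B)}$. By (6), $|G_{2^k}|\ge3L/4\ge H$ for all $k\le m$, so these intervals may serve as $D$ in Lemma A.1.

The first term of (11) vanishes unless $2^k$ divides $t$. Each of $D_k$ and $D_k'$ consists of $G_{2^k}$ and $2^k$ further points. The distance from $G_\ell$ to the complement of $G_{2^k}$ is $\ell-2^k+1\ge\lceil\ell/2\rceil$. Comparing both laws with $p(\cdot\mid y_{G_{2^k}})$ gives

$$E\|P_k-P_k'\|_{G_\ell}\lesssim\sqrt{2^ka_{\lceil\ell/2\rceil}}.$$

Also $1+\ell/B\le9\cdot2^k$. This follows from $\ell<n_{k+1}$ if $k<m$, and from (6) if $k=m$. The time average of the expected first term is thus

$$\lesssim\sqrt{2^{-k}a_{\lceil\ell/2\rceil}}\lesssim b_{\lceil\ell/2\rceil}.$$

Summing over $\ell$ contributes $\lesssim\sum_\ell b_\ell$ to the cost.

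Next consider $e_i$. It occurs in (11) only for $\ell<n_{i+1}\le3B2^i$, and it vanishes unless $2^i$ divides $t$. Each of the four data intervals involved consists of $G_{2^{i+1}}$ and at most $2^{i+2}$ further points. The distance from $\Gamma_i$ to the complement of $G_{2^{i+1}}$ is

$$q_i=(B-1)(2^{i+1}-1).$$

Lemma A.1 gives $Ee_i\lesssim\sqrt{2^ia_{q_i}}$. With $q_{-1}=0$, the contribution of $e_i$ to the cost is therefore

$$\lesssim B\sqrt{2^ia_{q_i}}\lesssim\sum_{q_{i-1}<\ell\le q_i}b_\ell.$$

The last step holds because the sum has $(B-1)2^i$ terms, each at least $\sqrt{2^{-i-1}a_{q_i}}$.

These ranges of $\ell$ are disjoint, so (8) shows that the cost is $\lesssim1+\sum_\ell b_\ell$. Finally, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{\ell=1}^Hb_\ell\Big)^2\le\mathcal I\sum_{\ell=1}^H\frac B{B+\ell}\le\mathcal I\,B\log(1+L/B).\qquad∎$$

### A.3 Proof of Proposition 5.3

We first construct a test that detects many small biases but is insensitive to any single coordinate.

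**Lemma A.4.** *Let $0<\delta\le1/2$. Let $Q_0$ be uniform on $\{-1,1\}^r$, and let $Q_1$ be a product measure whose coordinate means are all at least $44\delta/\sqrt r$. There is a function $F:\{-1,1\}^r\to[0,1]$ that changes by at most $r^{-1/2}$ when one coordinate changes and satisfies $Q_1F-Q_0F\ge3\delta/2$.*

*Proof.* Let $X$ be the sum of the coordinates divided by $\sqrt r$. Its variance is at most 1 under every product measure. We take $F$ nondecreasing in $X$, so we may assume that all the means equal $\lambda/\sqrt r$, where $\lambda=44\delta$.

If $\lambda\ge8$, let $F$ rise linearly from 0 at $X=3$ to 1 at $X=5$, and be constant elsewhere. Chebyshev's inequality gives $Q_1F-Q_0F\ge7/9\ge3\delta/2$.

If $\lambda<8$, let $F$ rise linearly between $X=-11$ and $X=11$. Consider the product measure with common mean $s\in[0,\lambda/\sqrt r]$. The derivative of the expectation of $F$ with respect to $s$ is half the sum, over the coordinates, of the expected increase of $F$ when that coordinate changes from $-1$ to $1$.

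With probability at least $3/4$, the other coordinates contribute a value in $[-10,10]$ to $X$. The increase is then $1/(11\sqrt r)$. The derivative is thus at least $3\sqrt r/88$, and integration gives $Q_1F-Q_0F\ge3\lambda/88=3\delta/2$. ∎

*Proof of Proposition 5.3.*

*Information.* Consider one scalar coordinate at level $k$. We can write $y_{1:n}=hx_0+\zeta$, where $h_j=\sigma_k\phi_k^j$, and $\zeta$ is Gaussian, independent of $x_0$, with covariance $\Sigma\succeq I_n$. Hence

$$q:=h^\top\Sigma^{-1}h\le\frac{\sigma_k^2}{e^{2/T_k}-1}\le\frac\kappa2.$$

It follows that

$$I(x_0;y_{1:n})=\tfrac12\log(1+q)\le\frac\kappa4,\qquad\operatorname{Var}E[x_0\mid y_{1:n}]=\frac q{1+q}\le\frac\kappa2.\tag{12}$$

By reversibility the same bounds hold for past observations. The variance bound extends to the infinite past by martingale convergence. There are $Amd$ independent coordinates, so (1) gives $\mathcal I\le Amd\kappa/2=AB\delta^2/2$.

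*Three vectors of signs.* Fix $t\ge\tau_m$ and positions $j_k$ with $T_k\le t-j_k<2T_k$. Position $j_k$ belongs to all the windows from time $t-\tau_k$ to time $t$. For a group $g$ at level $k$, indicated by a superscript, put

$$V_g=\sum_{u=t-\tau_k+1}^ty_u^g,$$

$$\alpha_g=\operatorname{sgn}\langle x_{j_k}^g,V_g\rangle,\qquad\beta_g=\operatorname{sgn}\langle\xi_{j_k}^{t,g},V_g\rangle,\qquad\beta_g'=\operatorname{sgn}\langle\xi_{j_k}^{t-\tau_k,g},V_g\rangle.$$

A zero state vector is replaced here by the first basis vector, and $\operatorname{sgn}0=1$. The three signs use the true state, the currently stored state and an earlier stored state. We shall use the identity $d\sigma_k^2\tau_k=\delta^2/m$.

By $\delta$-accuracy, the joint laws of $(y_{t-L:t},\xi^t)$ and $(y_{t-L:t},x_{t-L:t})$ are within $\delta$ in total variation. Hence so are the laws of $\beta$ and $\alpha$.

*The true signs are biased.* The $\alpha_g$ are independent. Given $x_{j_k}^g=x$, the vector $V_g$ is $\mathcal N(\psi x,vI_d)$, where

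$$\psi\ge e^{-2}\sigma_k\tau_k,\qquad0<v\le\tau_k+\sigma_k^2\tau_k^2\le2\tau_k.$$

Thus $E\alpha_g=E[2\Phi(\psi|x|/\sqrt v)-1]$, with $x\sim\mathcal N(0,I_d)$ and $\Phi$ the standard normal distribution function.

The Paley–Zygmund inequality gives $\Pr(|x|^2\ge d/2)\ge1/12$. On that event the argument of $\Phi$ is at least $e^{-2}\delta/(2\sqrt m)$. Since $2\Phi(u)-1\ge u/2$ on $[0,1]$,

$$E\alpha_g\ge\frac{\delta}{400\sqrt m}.\tag{13}$$

*The earlier signs are nearly uniform.* For $g$ at level $k$, let $\mathcal H_g$ be generated by the seed, by $y_{\le t-\tau_k}$, and by all observations of the other groups. The path $\xi^{t-\tau_k}$ is $\mathcal H_g$-measurable. Given $\mathcal H_g$, the vector $V_g$ is $\mathcal N(\bar V_g,v'I_d)$ with $v'\ge\tau_k$. By (12) and Minkowski's inequality,

$$E|\bar V_g|^2\le d\sigma_k^2\tau_k^2\,\kappa/2.$$

Since $|2\Phi(u)-1|\le|u|$, we obtain

$$E\big[E(\beta_g'\mid\mathcal H_g)^2\big]\le\frac{E|\bar V_g|^2}{\tau_k}\le\frac{\kappa\delta^2}{2m}.$$

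Order the groups by decreasing level. Every sign preceding $\beta_g'$ is $\mathcal H_g$-measurable, because it uses the observations of another group and a path stored no later than $t-\tau_k$.

A sign with mean $b$ has relative entropy at most $b^2$ with respect to a uniform sign. By the chain rule and Jensen's inequality, the relative entropy of the law of $\beta'$ with respect to the uniform law is at most $A\kappa\delta^2/2\le\delta^2/8$. By Pinsker's inequality, the law of $\beta'$ is within $\delta/4$ of uniform.

*Positions must be rewritten.* Let $p_k$ be the probability that position $j_k$ is written at some time in $(t-\tau_k,t]$. If it is not written, then $\beta_g=\beta_g'$ for all $A$ groups at level $k$.

Let $\mathcal K$ be any set of at least $m/2$ levels, and consider its $r=A|\mathcal K|$ signs. Since $\sqrt{A/2}/400>44$, (13) allows us to apply Lemma A.4 with $Q_1$ the law of these coordinates of $\alpha$. We obtain

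$$\frac A{\sqrt r}\sum_{k\in\mathcal K}p_k\ \ge\ EF(\beta)-EF(\beta')\ \ge\ \frac{3\delta}2-\delta-\frac\delta4=\frac\delta4.\tag{14}$$

Taking all levels gives

$$\sum_{k=1}^mp_k\ge\frac{\delta\sqrt m}{4\sqrt A}.\tag{15}$$

For a scheduled sampler each $p_k$ is 0 or 1. By (14), fewer than $m/2$ of them can be 0, so

$$\sum_{k=1}^mp_k\ge m/2.\tag{16}$$

*Averaging.* Let $N_{u,k}$ be the number of positions written at time $u$ at lags in $(T_k/2,2T_k)$. These ranges are disjoint for different $k$. Since $\tau_k\le T_k/2$, the lag of $j_k$ stays in this range throughout $(t-\tau_k,t]$.

The average of $p_k$ over the $T_k$ choices of $j_k$ is therefore at most

$$\frac1{T_k}\sum_{u=t-\tau_k+1}^tEN_{u,k}.$$

Now sum over $k$ and over $\tau_m\le t\le T$. Each $N_{u,k}$ is counted at most $\tau_k$ times, and $\tau_k/T_k=1/B$. Hence

$$\liminf_{T\to\infty}\frac1T\sum_{u=1}^T\sum_{k=1}^mEN_{u,k}$$

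is at least $B$ times the right side of (15). For a scheduled sampler it is at least $B$ times the right side of (16). ∎

### A.4 Proof of Theorem 5.4

*(a)* For $\delta>0$, take $B=\lceil4J/\delta^2\rceil$. Then $\mathcal I/B\le\delta^2/4$ and $B\log(1+L/B)\le5\Lambda$. By Propositions 5.1 and 5.2, both algorithms have error at most $\delta/\sqrt8+\delta^2\le\delta$. They have the stated costs, the additive constant being absorbed because $\Lambda\gtrsim\min\{J,L\}\ge1$.

For $\delta=0$, take $B=L$. Then $m=0$, both algorithms have $\mu_t=\pi_t$, and the same cost bounds apply.

*(b)* Put $s=\delta^2L/J$. For $s\le1/4$, the value of $\Lambda$ lies between $4L\log(5/4)$ and $L$. A sampler remains accurate when $\delta$ is increased, so we may replace $\delta$ by $\max\{\delta,\frac12\sqrt{J/L}\}\le1/2$ and assume $s\ge1/4$.

In model (4), take $\tau=1$ and $B=\lfloor J/(A\delta^2)\rfloor$. Then $4\le B\le L/(As)\le L/2$. Let $m\ge1$ be the largest integer with $2B4^{m-1}\le L$. By maximality,

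$$4^m>\frac L{2B}\ge\frac{As}2\ge1+s.$$

Proposition 5.3 gives $\mathcal I\le J$ and the two lower bounds

$$\frac{Bm}2\gtrsim\Lambda,\qquad\frac{B\delta\sqrt m}{4\sqrt A}\gtrsim\sqrt{J\Lambda}.$$

*(c)* It suffices to treat $\delta=1/2$. Take $m=1$, $B=\lfloor4J/A\rfloor$ and $\tau=\lfloor\sqrt{L/J}\rfloor$. Then $\mathcal I\le J$ and $\sqrt{JL}\lesssim T_1\le L/4$.

If $K\ge T_1/2$, every step writes at least $T_1/2\gtrsim\sqrt{JL}$ positions.

If $K<T_1/2$, neither end block contains a lag in $(T_1/2,2T_1)$. Such positions are then written only in full refreshes, at most $2T_1$ of them each time. By Proposition 5.3, the long-run expected frequency of refreshes is $\gtrsim B/T_1=1/\tau$. Each refresh writes $L+1$ positions, so the cost is $\gtrsim L/\tau\ge\sqrt{JL}$.

In both (b) and (c), the state dimension is

$$Amd\le Am+4A^2B\delta^2\le Am+4AJ\lesssim\log L+J.\qquad∎$$
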